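# Exploiting Any Stable Learning Rule in Decentralized Matching Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a decentralized matching market can learn a stable matching by trial and error, even if they do not know their own preferences. Shah, Ferguson, and Marden observed that one such policy for the proposers can be exploited: by adapting to it, the acceptors eventually obtain their optimal stable matching. We ask which rules can be exploited, by whom, and what happens when agents on opposite sides try at once. Our main result is a single completely uncoupled policy that exploits every rule that reaches stability from any state and allows unacceptable partners. Whichever agents adopt it, on one side or both, the market moves to a stable matching that maximizes their total utility, up to any desired error per adopter. The adopters do not know who else has adopted. The policy is stationary, keeps a number of counters that does not depend on the size of the market, and converges from any state with only a polynomial slowdown. Our second result supplies a polynomial-time rule to which it applies. In particular, when everyone exploits, the outcome nearly maximizes welfare among stable matchings, whatever the rule was designed to select.

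## I. Introduction

Many markets pair the members of two groups, such as workers and employers. A stable matching always exists in such a market [1], but there may be many, and the two sides rank them in opposite orders. A clearinghouse settles this conflict when it chooses an algorithm. It can favor either side, or it can use everyone's preferences to compute the stable matching of greatest total welfare [2].

In a *decentralized* market with *unknown preferences*, the conflict is settled by the way agents learn. Simple policies are known that converge to some stable matching [3], [4] or to the proposers' favorite [5]. A recent protocol maintains the proposers' favorite under noisy utilities and a changing population [6]. Welfare-maximizing stable matchings can be learned with the help of a central platform [7]. Each of these guarantees assumes that the agents behave as prescribed.

Shah, Ferguson, and Marden [4] drew attention to what happens otherwise. When the proposers follow their trial-and-error policy, the acceptors can answer with a tailored policy that selects the acceptor-optimal stable matching. That result concerns one policy and one entire side, and it is asymptotic. For general games, Shah and Marden [8] have since shown that a single deviant can control a particular welfare-maximizing algorithm, and that every such algorithm admits a profitable deviation in some game.

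With complete information, manipulation is well understood. Agents on one side can secure their best stable partners by *truncating* their preferences, that is, by declaring all worse partners unacceptable [9]. When both sides truncate, however, every stable matching is an equilibrium outcome [10]; see [11] for a recent treatment. Equilibrium analysis thus gives no prediction about mutual exploitation. Nor does it tell an uninformed agent where to truncate.

This paper asks whether **an arbitrary group of uninformed agents, drawn from both sides, can quickly steer an arbitrary stable learning rule to the stable matching that is best for the group**. Our first result (Theorem 1) shows that it can. Each member keeps running the existing rule and adjusts a truncation point according to whether it is being left unmatched. The same policy serves for every rule and every group. Our second result (Theorem 2) shows that the proposer policy of [4] belongs to a stable rule that converges in polynomial time. Together they give a polynomial-time version of the exploitation in [4]. They also show that exploitation by everyone selects for total welfare.

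## II. Model

We use the model of [4], extended in the usual way to allow unacceptable partners.

### A. Markets and Matchings

A market $(\mathbf P,\mathbf A,\mathbf U)$ has nonempty sets of *proposers* $\mathbf P$ and *acceptors* $\mathbf A$, with at most $N$ agents in total. Each agent $v$ has an injective utility function $U_v$ from the opposite side together with $\emptyset$ into $(-1,1)$, and $U_v(\emptyset)=0$. The partner of $v$ in a matching $\mu$ is $\mu_v$, where $\mu_v=\emptyset$ if $v$ is unmatched.

A proposer and an acceptor *block* $\mu$ if each strictly prefers the other to its partner. A matching is *stable* if no pair blocks it and no agent has negative utility. We write $\mathbf M^{\rm st}(\mathbf U)$ for the set of stable matchings. We use two classical facts [12, Ch. 2].

- **Lattice theorem.** The set $\mathbf M^{\rm st}(\mathbf U)$ is a nonempty lattice under the proposers' unanimous preference order, which is the reverse of the acceptors'. The join of two stable matchings gives each proposer the better, and each acceptor the worse, of its two partners. The meet does the opposite.
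- **Rural hospitals theorem.** All stable matchings leave the same agents unmatched.

Given *reservation levels* $r_v\in[0,1)$, the *truncation* $\mathbf U^r$ is defined by

$$
U^r_v(x)=\begin{cases}(U_v(x)-1)/2 & \text{if } r_v>0,\ x\ne\emptyset,\ U_v(x)<r_v,\\ U_v(x)&\text{otherwise.}\end{cases}
$$

Thus partners worth less than $r_v$ become unacceptable. An agent can compute its truncated utility from its realized utility, without knowing its preferences.

### B. Games and Learning

Each timestep $t$ has three phases.

**Phase 1:** Each proposer proposes to at most one acceptor.

**Phase 2:** Each acceptor sees its own proposals and accepts at most one.

**Phase 3:** The accepted proposals form a matching $\mu^t$, and each agent observes its own utility.

A policy is *completely uncoupled* if it uses only these private observations. It is *stationary* if it acts through an internal state whose action and update rules do not depend on $t$. A *rule* $\pi$ assigns a policy to every agent.

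**Definition.** A rule is *$(T_0,\delta_0)$-stable* for a market if the following holds for every truncation $\mathbf U^r$. When the rule is run with utilities $\mathbf U^r$ from any joint internal state,
$$\mathbb P[\mu^t\in\mathbf M^{\rm st}(\mathbf U^r)]\ge1-\delta_0\qquad\text{for all }t\ge T_0.$$

The definition does not restrict which stable matching is selected, or how. It excludes algorithms that commit to a matching forever. It also requires the rule to respect unacceptability, since reordering alone can be powerless. For example, if the proposers have distinct first choices, no reordering of the acceptors' complete lists changes the proposer-optimal matching.

## III. Exploiting an Arbitrary Stable Rule

Let $\mathbf C\subseteq\mathbf P\cup\mathbf A$ be any group. Each member $v$ privately chooses at most $K$ *thresholds* $0<\tau_{v,1}\le\tau_{v,2}\le\dots<1$. Its *score* in a matching is
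$$\phi_v(\mu)\triangleq\#\{k: U_v(\mu_v)\ge\tau_{v,k}\}.$$
Evenly spaced thresholds make the score a discretization of utility, and choosing them requires no knowledge of the market.

**Theorem 1.** *For all $N,K,T_0$ and $\delta\in(0,1)$, there exist a time $T=T_0\cdot\mathrm{poly}(N,K,1/\delta)$ and a stationary, completely uncoupled policy with the following properties. The policy runs on top of an agent's existing policy and adds $O(K)$ counters of $O(\log T)$ bits.*

*Consider any market with at most $N$ agents, any rule $\pi$ that is $(T_0,\delta_0)$-stable for it with $\delta_0\le1/4$, and any group $\mathbf C$ with any thresholds. If the members of $\mathbf C$ run the policy on top of $\pi$ and all other agents follow $\pi$, then from every initial state and for every $t\ge T$,*
$$
\mathbb P\Big[\mu^t\in\operatorname*{arg\,max}_{\mu\in\mathbf M^{\rm st}(\mathbf U)}\ \sum_{v\in\mathbf C}\phi_v(\mu)\Big]\ \ge\ 1-\delta_0-\delta .
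$$

Stability here is exact and refers to the true utilities. The proof uses nothing about $\pi$ beyond the definition. It therefore also applies to a clearinghouse that reruns deferred acceptance on the truncated lists at every timestep.

**Corollary 1.** *Give each member a weight $\lambda_v\in(0,1]$, and let its thresholds be the positive multiples of $1/((K+1)\lambda_v)$ below $1$. The maximizers in Theorem 1 have these properties.*

1. *Their weighted welfare $\sum_{v\in\mathbf C}\lambda_vU_v(\mu_v)$ is within $|\mathbf C|/(K+1)$ of its maximum over stable matchings.*
2. *Suppose $\mathbf C$ lies on one side, all weights are $1$, and the values of each member's utility function are at least $1/(K+1)$ apart. Then every member has its best stable partner.*
3. *An agent's score does not fall when it joins $\mathbf C$.*

*Proof.* In a stable matching, $\phi_v=\lfloor(K+1)\lambda_vU_v\rfloor$, which gives the first statement. In the second, the side's optimal matching maximizes all scores at once, and each score determines the partner. For the third, let $\mu$ be a maximizer for $\mathbf C$ and $\mu'$ a maximizer for $\mathbf C\cup\{v\}$. Adding the two optimality inequalities gives $\phi_v(\mu')\ge\phi_v(\mu)$. ∎

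For a lone adopter, the best stable partner is the most that any misreport can achieve [13]. At the other extreme, universal adoption with equal weights overrides the rule's own selection and nearly maximizes welfare among stable matchings. The third statement concerns adoption only. We do not claim that the policy is an equilibrium against all deviations.

### Holdout Trial-and-Error Learning

The policy in Theorem 1 is *holdout trial-and-error learning* (HTL). We describe it here and analyze it in the Appendix. Its use of moods follows [4], [14], [15].

The obvious approach is to raise one's reservation level for as long as one stays matched. When both sides do this, the market can lock into a poor stable matching, because improving it may require many agents to concede together. HTL avoids this by making unsuccessful challenges wear down the agents who resist them.

Each threshold of agent $v$ defines a *demand* $d=(v,k)$, which has a mood, a timer, and a *reserve* $f_d\in\{0,\dots,F\}$. A demand is *asserted* when it is hopeful, content, or firm. It is not asserted when idle or watchful. The asserted demand of $v$ with the largest index is its *leading* demand. Agent $v$ sets $r_v$ to the threshold of that demand, or to $0$ if there is none, and runs its existing policy on the truncated utilities.

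Each member divides time into *blocks* of $L$ timesteps with a cyclic counter. Different members' blocks need not be aligned. If $v$ is unmatched for more than half of a block, its leading demand receives an *alarm* at the end of that block. All of its demands then update by Algorithm 1. Here $D\triangleq NK$, the *weight* $w_d$ is $D$ for a proposer's demand and $D+1$ for an acceptor's, and the common parameters $F,J,S,Z,L,\xi$ are given in Appendix A.

> **Algorithm 1: Update of demand $d$ at the end of a block**
>
> Independently of everything else, receive an *impulse* with probability $p_d=\xi w_d/(1+\xi w_d)$. Then act according to the current mood.
>
> - **Idle** ($f_d=0$). On an impulse, become hopeful.
> - **Hopeful** ($f_d=0$). Ignore alarms for the first $S$ blocks. At the first later alarm, stay asserted for one more block and then become idle. If $Z$ blocks in this mood pass without such an alarm, become content with $f_d=1$.
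> - **Content** ($f_d\ge1$). On an alarm, *draw* $j$ uniformly from $\{0,\dots,J\}$. If $j=0$, become idle with $f_d=0$. Otherwise become watchful for $((F-f_d)J+j+1)S$ blocks. On an impulse without an alarm, set $f_d\leftarrow\min\{f_d+1,F\}$.
> - **Watchful** ($f_d\ge1$). When the wait ends, become firm.
> - **Firm.** Stay for three blocks. On an alarm at the end of the first, set $f_d\leftarrow\max\{f_d-1,0\}$. After the third, become content if $f_d\ge1$, and idle otherwise.

A new demand dislodges the established demands that are incompatible with it. They step aside, and the one with the largest reserve comes back first. It defeats the challenger at the cost of one unit of reserve. The reserves therefore behave like queues under the "match the longest" policy [16], [17], although nobody sees who their opponents are. We adapt the quadratic Lyapunov argument of that literature to show that the surviving demands form a largest compatible set.

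## IV. Exploiting Trial-and-Error Learning in Polynomial Time

Theorem 1 gives polynomial convergence whenever the underlying rule has it. We next show that proposer trial-and-error learning (PTL), the policy exploited in [4], is part of such a rule.

**Theorem 2.** *For all $N$ and $\delta_0\in(0,1)$, there is $\varepsilon_0=1/\mathrm{poly}(N,1/\delta_0)$ with the following property. For every $\varepsilon\in(0,\varepsilon_0]$, there exists a stationary, completely uncoupled acceptor policy with $O(1)$ state variables that, together with PTL at experimentation rate $\varepsilon$, is $(T_0,\delta_0)$-stable for every market with at most $N$ agents. Here $T_0=\mathrm{poly}(N,\log(1/\delta_0))/\varepsilon$.*

Running HTL on top of this rule, any group attains its best stable score with probability $1-\delta$ in time $\mathrm{poly}(N,K,1/\delta)$, using $O(K)$ state variables per agent. With $\mathbf C=\mathbf A$ and $K$ as in Corollary 1(2), the acceptors obtain their optimal matching against PTL. With $\mathbf C=\mathbf P\cup\mathbf A$, the market comes within $1/(K+1)$ per agent of the best stable welfare.

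### A Fast Acceptor Policy

We first recall PTL. A proposer has a baseline action and a baseline utility. The baseline is $(\emptyset,0)$ when it is discontent, and an acceptor with a positive number when it is content or watchful. A hopeful proposer has either kind of baseline, together with a trial action of higher recorded utility. These moods are separate from those of HTL.

- A **content or discontent** proposer *experiments* with a uniformly random acceptor with probability $\varepsilon$, *abstains* with probability $\varepsilon^2$, and otherwise plays its baseline. A payoff above its baseline utility makes it hopeful, with that action and payoff as its trial. A content proposer that plays its baseline and earns less than its baseline utility becomes watchful. In all other cases its state is unchanged.
- A **hopeful** proposer repeats its trial. If the recorded payoff recurs, it becomes content with the trial as its baseline. Otherwise it becomes content or discontent with its old baseline.
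- A **watchful** proposer plays its baseline. It becomes discontent if the payoff is below its baseline utility, and content otherwise.

The acceptor policy implements the two-phase path to stability of Ackermann et al. [18]. Matched acceptors improve first, and unmatched acceptors then take best responses.

An acceptor stores a baseline $(b,\underline u)$, which is either $(\emptyset,0)$ or a proposer with a positive number. It also stores a guest $(g,\overline u)$, a stage $c\in\{0,\dots,4\}$, and a record $\rho\ge0$. It counts time in cycles of $R\Lambda$ timesteps, with $R$ and $\Lambda$ given in Appendix C. It is *open* in the last $\Lambda$ timesteps of each cycle, and it resets $\rho$ to $0$ when the cycle ends.

> **Algorithm 2: One timestep of an acceptor**
>
> - If $c=0$ and someone other than $b$ proposes, accept one such proposer and store it and its utility as $(g,\overline u)$. The next stage is $1$.
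> - If $c=1$ and $g$ proposes, set $\rho\leftarrow\max\{\rho,\overline u\}$. Then *confirm* $g$ if $\overline u>\underline u$ and either (i) $b\ne\emptyset$, or (ii) the acceptor is open and $\overline u=\rho$. To confirm, accept $g$ and set $b\leftarrow g$.
> - If nobody was accepted above, accept $b$ if it proposes, and nobody otherwise.
> - When matched with $b$, set $\underline u$ to the realized utility. Reset the baseline to $(\emptyset,0)$ if that utility is negative, or after three consecutive timesteps without a match with $b$.
> - A stage $c\ge1$ is followed by stage $c+1 \bmod 5$.

## V. Conclusion

Exploitability is a property of every stable rule in the sense of Section II. A rule that keeps restoring stability reveals, through who is left unmatched, which demands are compatible. This one bit of feedback lets any group find its best stable matching, even when its members' interests conflict.

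Our bounds establish polynomial convergence, but their degree is large, and we make no claim of practical speed. The agents also need common parameters, computed from upper bounds on $N$ and $T_0$. Improving either aspect would be useful. Two-sidedness enters the proof through the bipartiteness of a conflict graph, and some such structure is needed: in the roommates problem, finding a welfare-maximizing stable matching is NP-hard [19].

## References

[1] D. Gale and L. S. Shapley, "College admissions and the stability of marriage," *Amer. Math. Monthly*, vol. 69, 1962.

[2] R. W. Irving, P. Leather, and D. Gusfield, "An efficient algorithm for the 'optimal' stable marriage," *J. ACM*, vol. 34, 1987.

[3] S. R. Etesami and R. Srikant, "Decentralized and uncoordinated learning of stable matchings: A game-theoretic approach," arXiv:2407.21294.

[4] V. Shah, B. L. Ferguson, and J. R. Marden, "Trial-and-error learning in decentralized matching markets," arXiv:2411.02377.

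[5] V. Shah, B. L. Ferguson, and J. R. Marden, "Learning optimal stable matches in decentralized markets with unknown preferences," arXiv:2409.04669.

[6] J. Chen, M. Gao, and Z. Zhang, "Decentralized dynamic stable matching," arXiv:2610.41912.

[7] H. Hosseini and D. Zhang, "Bandit learning in matching markets: Utilitarian and Rawlsian perspectives," arXiv:2412.00301.

[8] V. Shah and J. R. Marden, "On the fragility of efficiency: Uncoupled learning with a deviant," arXiv:2610.06548.

[9] D. Gale and M. Sotomayor, "Ms. Machiavelli and the stable matching problem," *Amer. Math. Monthly*, vol. 92, 1985.

[10] A. E. Roth and J. H. Vande Vate, "Incentives in two-sided matching with random stable mechanisms," *Economic Theory*, vol. 1, 1991.

[11] J. P. Bailey, "Strategic tanking in stable matching markets," arXiv:2610.42105.

[12] A. E. Roth and M. Sotomayor, *Two-Sided Matching*. Cambridge University Press, 1990.

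[13] G. Demange, D. Gale, and M. Sotomayor, "A further note on the stable matching problem," *Discrete Appl. Math.*, vol. 16, 1987.

[14] H. P. Young, "Learning by trial and error," *Games Econ. Behav.*, vol. 65, 2009.

[15] B. S. R. Pradelski and H. P. Young, "Learning efficient Nash equilibria in distributed systems," *Games Econ. Behav.*, vol. 75, 2012.

[16] A. Bušić, V. Gupta, and J. Mairesse, "Stability of the bipartite matching model," arXiv:1003.3477.

[17] J. Mairesse and P. Moyal, "Stability of the stochastic matching model," arXiv:1404.6677.

[18] H. Ackermann, P. W. Goldberg, V. S. Mirrokni, H. Röglin, and B. Vöcking, "Uncoordinated two-sided matching markets," *SIAM J. Comput.*, vol. 40, 2011.

[19] T. Feder, "A new fixed point approach for stable networks and stable marriages," *J. Comput. Syst. Sci.*, vol. 45, 1992.

## Appendix

### A. Parameters and conventions

Let $\eta=\delta/7$ and $D=NK$. Define, in order,

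$$
\begin{aligned}
S&=2D+3, & F&=\lceil 3D^3/\eta\rceil, & M&=\lceil 3D^3F\ln(3D/\eta)\rceil,\\
J&=\lceil 27MD^2/\eta\rceil, & Z&=(FJ+2)S, & B&=2Z\lceil D(J+1)/\eta\rceil+1,\\
\xi&=\eta/(40MBD^2), & H&=\lceil 4M/(\xi D^2)\rceil, & \ell&=\max\{8N,\lceil32\ln(NH/\eta)\rceil\},
\end{aligned}
$$

and set $L=\ell T_0$ and $T=HL$. Then $T/T_0$ is polynomial in $N$, $K$, and $1/\delta$. Every watchful wait set by Algorithm 1 lasts between $2S$ and $Z-S$ blocks. An initial state may give each variable any value in its range.

It suffices to prove Theorem 1 for $t=T$. For larger $t$, we apply that case to the state at time $t-T$.

We measure time in units of $L$ timesteps, so the horizon is $(0,H]$. In each *round* $(k-1,k]$, every demand updates exactly once. For the analysis, we add dummy demands of weight $D$ until there are exactly $D$ demands. A dummy may receive an impulse once per round but does nothing else.

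### B. Proof of Theorem 1

Claims 1.1 and 1.2 reduce the group's problem to finding a maximum independent set in a bipartite graph. Claims 1.3–1.5 show that HTL carries out a simple process on this graph. Claims 1.6 and 1.7 show that the process finds such a set.

A matching $\mu$ *satisfies* the demand $(v,k)$ if $U_v(\mu_v)\ge\tau_{v,k}$. A set $X$ of demands is *feasible* if some matching in $\mathbf M^{\rm st}(\mathbf U)$ satisfies all of them.

Let $\mathbf U^X$ be the truncation that results when exactly $X$ is asserted. A leading demand is *unmet* if its owner is unmatched in the stable matchings of $\mathbf U^X$. This is well defined by the rural hospitals theorem. Write $Y(X)$ for the set of unmet demands.

**Claim 1.1.** *If $X$ is feasible, then $Y(X)$ is empty, and every stable matching of $\mathbf U^X$ is stable for $\mathbf U$ and satisfies $X$. If $X$ is infeasible, then $Y(X)$ is infeasible, and in particular nonempty.*

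*Proof.* Let $Y=Y(X)$ and $\mu\in\mathbf M^{\rm st}(\mathbf U^X)$. Restore the true utilities of all agents matched in $\mu$. Every partner whose utility is restored is worse than the agent's partner in $\mu$, so no blocking pair appears. Hence $\mu\in\mathbf M^{\rm st}(\mathbf U^Y)$. If $Y$ is empty, it follows that $\mu$ is stable for $\mathbf U$ and satisfies $X$.

Now suppose some $\nu\in\mathbf M^{\rm st}(\mathbf U)$ satisfies $Y$. Passing to $\mathbf U^Y$ preserves the utilities obtained in $\nu$ and raises no others, so $\nu\in\mathbf M^{\rm st}(\mathbf U^Y)$. The owners of $Y$ are all matched in $\nu$ and all unmatched in $\mu$. By the rural hospitals theorem, $Y$ is empty.

Thus feasibility of $X$ implies feasibility of $Y$, which implies $Y=\emptyset$, which implies feasibility of $X$. Both statements follow. ∎

Define the *conflict graph* $\mathbf G$ as follows. Its vertices are the demands $d$ for which $\{d\}$ is feasible. A proposer's demand $d$ and an acceptor's demand $e$ are adjacent if $\{d,e\}$ is infeasible. There are no other edges, so $\mathbf G$ is bipartite.

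**Claim 1.2.** *The feasible sets are exactly the independent sets of $\mathbf G$. A stable matching that satisfies a maximum independent set maximizes $\sum_{v\in\mathbf C}\phi_v$ over $\mathbf M^{\rm st}(\mathbf U)$.*

*Proof.* Feasible sets are clearly independent. Conversely, let $X$ be independent. For each proposer's demand $d\in X$, the stable matchings satisfying $d$ are closed under meets. Let $\mu^d$ be the least of them. Let $\nu$ be the join of the $\mu^d$, or the acceptor-optimal matching if there are none. Then $\nu$ satisfies all proposers' demands in $X$.

Let $e\in X$ be an acceptor's demand. The acceptor-optimal matching satisfies $e$. For each $d$ as above, some stable matching satisfies both $d$ and $e$. It lies above $\mu^d$, so $\mu^d$ also satisfies $e$. The owner of $e$ has the same partner in $\nu$ as in some $\mu^d$ or in the acceptor-optimal matching. Hence $\nu$ satisfies $e$.

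Finally, the total score of a stable matching is the size of the feasible set of demands that it satisfies. ∎

We say that *alarms are reliable* if the following holds for every member's block that ends in $(1,H]$. A demand is alarmed if it is unmet throughout its owner's block, and only if it is unmet at some point of that block.

**Claim 1.3.** *Alarms are reliable with probability at least $1-\eta$.*

*Proof.* Call a timestep $t\ge T_0$ an *error* if the truncation is constant on timesteps $t-T_0+1,\dots,t$ and $\mu^t$ is not stable for it. Condition on the history through timestep $t-T_0$. Couple the process with one in which the truncation is frozen from then on. The two agree until the truncation changes, so an error at $t$ has conditional probability at most $\delta_0\le1/4$.

Split a block into its $T_0$ residue classes modulo $T_0$, each of size $\ell$. By Hoeffding's lemma, applied successively, the number $E$ of errors in a class satisfies $\mathbb E\,e^{(E-\ell/4)/2}\le e^{\ell/32}$. By convexity, so does the average of these numbers over the classes. Markov's inequality shows that the block has at least $3L/8$ errors with probability at most $e^{-\ell/32}$. There are at most $NH$ blocks, so with probability at least $1-\eta$ this happens in none.

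Each agent changes its reservation level only at the ends of its own blocks. A block therefore consists of at most $N$ stretches of constant truncation. Discard the errors and the first $T_0$ timesteps of each stretch. Since $NT_0\le L/8$, more than half of the block remains. At each remaining timestep, the matching is stable for the current truncation. This gives both implications. ∎

Call the system *quiet* at a time $\theta\ge1$ if every demand is idle or content, and the asserted set is feasible and has been feasible throughout $(\theta-1,\theta]$. With reliable alarms, a quiet system stays quiet, with the same reserves, until the next impulse.

**Claim 1.4.** *Outside an event of probability $\eta$, if alarms are reliable and there is no impulse in $(0,B]$, then the system is quiet at time $B$.*

*Proof.* Before the first impulse, a demand that draws $0$ stays idle. The expected number of draws before the first impulse is therefore at most $D(J+1)$. Outside an event of probability $\eta$, there are fewer than $D(J+1)/\eta$ of them. Then some subinterval of $(1,B]$ of length $2Z$ contains no draw.

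Within $Z+1$ units of the start of this subinterval, every demand is idle or content. The asserted set is constant for the rest of it. If that set were infeasible, some content demand would be unmet for a whole block and would draw. So the system is quiet at the end of the subinterval, and it remains quiet until $B$. ∎

Let $f$ be a reserve vector whose support is independent. A *step at $d$* changes $f$ as follows.

1. If $d\notin\mathbf G$, nothing changes.
2. If $d\in\mathbf G$ and no neighbor of $d$ has positive reserve, $f_d$ becomes $\min\{f_d+1,F\}$.
3. Otherwise, one neighbor of $d$ with the largest reserve loses one unit.

**Claim 1.5.** *Suppose that $d$ receives an impulse while the system is quiet, and that no other impulse occurs then or in the next $2Z$ units. Suppose that alarms are reliable and that the next $2D$ draws are nonzero and distinct. Then after $2Z$ units the system is quiet, and the reserves have changed by a step at $d$.*

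*Proof.* The claim is immediate if $d$ is a dummy or is content. Suppose $d$ is idle, and shift time so that it becomes hopeful at $0$. Let $X_0$ be the feasible set asserted just before. The asserted set always lies in $X_0\cup\{d\}$. We say that a demand *withdraws* when it becomes watchful and *returns* when it becomes firm. No demand returns by time $2S$.

*Case 1: $d\notin\mathbf G$.* While $d$ is asserted, the unmet set is infeasible by Claim 1.1. It is therefore not contained in $X_0$, so it contains $d$. Thus $d$ is alarmed at $S+1$ and becomes idle at $S+2\le2S$. From then on the asserted set is feasible. Each other demand withdraws at most once, before time $S+3$, and returns without an alarm. No reserve changes, and the system is quiet by $2Z$.

*Case 2: $d\in\mathbf G$.* Before the first return, whenever the asserted set is infeasible, Claim 1.1 gives an unmet demand other than $d$. That demand is content. Any two units of time contain a whole block of its owner, so some demand withdraws at least every two units. Since $|X_0|\le D-1$, the asserted set is feasible by time $2D-2$, and these withdrawals all occur in $(0,2D-1)$. Every neighbor of $d$ in $X_0$ is among the withdrawn demands.

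Their waits are distinct multiples of $S=2D+3$, and a larger reserve gives a shorter wait. They therefore return in order of nonincreasing reserve, more than four units apart, and before time $Z-4$. By Claim 1.2, the asserted set remains feasible until a neighbor of $d$ returns. If $d$ has no neighbor in $X_0$, there are no further alarms. Then $d$ becomes content at time $Z$ with reserve $1$, as required.

Otherwise, let $e$ be the first neighbor to return, at time $\theta$. It has the largest reserve among the neighbors of $d$. No other demand returns in $[\theta-4,\theta+4]$, since any new withdrawal lasts at least $2S$.

While $d$ and $e$ are both asserted in $(\theta,\theta+4]$, the asserted set is infeasible, but removing either one makes it feasible. By Claim 1.1, both are unmet. Demand $d$ stays for one block after its alarm, and hence beyond $\theta+1$. So $e$ is alarmed at $\theta+1$ and loses one unit. Demand $e$ stays until $\theta+3$. So $d$ is alarmed before $\theta+2$ and is idle before $\theta+3$.

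From $\theta+3$ on, the asserted set lies in $X_0$, and there are no alarms from $\theta+4$ on. Thus $e$ is the only demand alarmed while firm, and no other reserve changes. Each demand has drawn at most twice. The system is quiet by $\theta+4+(Z-S)+3\le2Z$. ∎

We now study a sequence of steps. For a vertex set $X$, write $w(X)$ for its total weight and $\Gamma(X)$ for its set of neighbors. Write $X_{\mathbf P}$ and $X_{\mathbf A}$ for its parts on the two sides.

**Claim 1.6.** *The graph $\mathbf G$ has a unique independent set $I^*$ of maximum weight, and $I^*$ has maximum size. With $\Delta\triangleq2w(I^*)-w(\mathbf G)$, every independent set $X$ satisfies*
$$w(X)-w(\Gamma(X))\le\Delta-\mathbf 1[X\ne I^*].$$

*Proof.* We have $w(X)=D|X|+|X_{\mathbf A}|$ and $|X_{\mathbf A}|<D$. So maximum weight implies maximum size, and the weight determines both $|X_{\mathbf P}|$ and $|X_{\mathbf A}|$.

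Let $I$ and $I'$ have maximum weight. The sets
$$(I_{\mathbf P}\cup I'_{\mathbf P})\cup(I_{\mathbf A}\cap I'_{\mathbf A})\quad\text{and}\quad(I_{\mathbf P}\cap I'_{\mathbf P})\cup(I_{\mathbf A}\cup I'_{\mathbf A})$$
are independent, and their weights sum to $w(I)+w(I')$. Both therefore have maximum weight. Comparing sizes on each side gives $I=I'$.

For the inequality, let $O$ be the set of vertices outside $X\cup\Gamma(X)$. The sets $X\cup O_{\mathbf P}$ and $X\cup O_{\mathbf A}$ are independent. Their weights sum to $w(\mathbf G)+w(X)-w(\Gamma(X))$, which is thus at most $2w(I^*)$. Equality forces both sets to equal $I^*$, and so $X=I^*$. Since weights are integers, the claim follows. ∎

Let $W\le2D^2$ be the total weight of all $D$ demands, and define
$$\Phi(f)\triangleq\sum_{d\in I^*}(F-f_d)^2+\sum_{d\in\mathbf G\setminus I^*}(f_d^2+2Ff_d).$$
Then $0\le\Phi\le3DF^2$. If the support of $f$ is independent and differs from $I^*$, it misses a member of $I^*$, so $\Phi(f)\ge F^2$. Let $\Phi_d(f)$ be the largest value of $\Phi$ that a step at $d$ can produce from $f$.

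**Claim 1.7.** *If the support of $f$ is independent, then*
$$\sum_d\frac{w_d}{W}\,\Phi_d(f)\le\Big(1-\frac1{3D^3F}\Big)\Phi(f)+1 .$$

*Proof.* Put $\sigma_d=1$ on $I^*$ and $\sigma_d=-1$ on the rest of $\mathbf G$. Up to a constant, $\Phi(f)=\sum_{d\in\mathbf G}(f_d-F\sigma_d)^2$. Let $h_d=f_d-\max_{e\in\Gamma(\{d\})}f_e$, where an empty maximum is $0$. We first show that, for $d\in\mathbf G$,
$$\Phi_d(f)-\Phi(f)\le2(h_d-F\sigma_d)+1.\tag{1}$$

If no neighbor of $d$ has positive reserve, then $h_d=f_d$. When $f_d<F$, (1) is an equality. When $f_d=F$, its left side is zero and its right side is positive.

Otherwise $f_d=0$, and the step lowers the reserve of a neighbor $e$ with $f_e=-h_d$. The change in $\Phi$ is $2(h_d+F\sigma_e)+1$. Since $I^*$ is independent, $\sigma_e\le-\sigma_d$, which gives (1).

For $k=1,\dots,F$, let $X_k=\{d:f_d\ge k\}$. Let $\kappa$ be the number of $k$ with $X_k\ne I^*$. By Claim 1.6,
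$$\sum_{d\in\mathbf G}w_d(h_d-F\sigma_d)=\sum_{k=1}^F\big[w(X_k)-w(\Gamma(X_k))-\Delta\big]\le-\kappa .$$
The weighted average of $\Phi_d(f)-\Phi(f)$ is therefore at most $1-2\kappa/W\le1-\kappa/D^2$. Finally, $F-f_d\le\kappa$ for $d\in I^*$, and $f_d\le\kappa$ for $d\notin I^*$. Hence $\Phi(f)\le3DF\kappa$, and the claim follows. ∎

*Completion of the proof.* The expected number of impulses in a round is $\beta=\sum_dp_d\in[\xi D^2/2,\,2\xi D^2]$. Their expected total is $\beta H\in[2M,9M]$. Call the impulses *well spaced* if

- there are at least $M$ of them;
- none lies in the first or last $B$ rounds; and
- the rounds of any two differ by more than $B$.

By Chebyshev's inequality, the first condition fails with probability at most $2/M\le\eta$. The other two fail with total probability at most
$$2B\beta+H(B+1)\beta^2\le20MB\beta\le\eta .$$

Take the draws following each impulse from a fresh independent sequence. Its first $2D$ entries include a zero or a repetition with probability at most $3D^2/J$. The probability that this happens for some impulse is at most $27MD^2/J\le\eta$.

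Now condition on the number of impulses in each round, and suppose that they are well spaced, with total $q\ge M$. An impulse then goes to $d$ with probability proportional to $p_d/(1-p_d)=\xi w_d$. This probability is $w_d/W$, independently of the history before the impulse's round.

For $0\le i<q$, let *checkpoint $i$* be the start of the round of impulse $i+1$. Let checkpoint $q$ be time $H-1$. Write $f^i$ for the reserves at checkpoint $i$. Let $\mathcal A_i$ be the event that the system is quiet at checkpoints $0,\dots,i$, and that between consecutive ones the reserves change by a step at the demand that received the impulse.

The event $\mathcal A_i$ is determined at checkpoint $i$. By Claim 1.7, the conditional expectations $a_i=\mathbb E[\Phi(f^i)\mathbf 1_{\mathcal A_i}]$ therefore satisfy $a_{i+1}\le(1-1/(3D^3F))a_i+1$. Hence
$$a_q\le3DF^2e^{-M/(3D^3F)}+3D^3F\le2\eta F^2 .$$
By Markov's inequality, the probability that $\mathcal A_q$ holds and the support of $f^q$ differs from $I^*$ is at most $2\eta$.

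Remove the conditioning. By Claims 1.3–1.5 and the three bounds on impulses and draws, the impulses are well spaced and $\mathcal A_q$ holds with probability at least $1-5\eta$. So with probability at least $1-7\eta=1-\delta$, the asserted set is $I^*$ throughout the last round.

Timestep $T$ is an error with probability at most $\delta_0$. Thus $\mu^T$ is stable for $\mathbf U^{I^*}$ with probability at least $1-\delta_0-\delta$. By Claims 1.1, 1.2, and 1.6, it is then stable for $\mathbf U$ and maximizes the group's total score. ∎

### C. Proof of Theorem 2

Time is now measured in timesteps. Set
$$R=(N+1)(N^2+2),\quad Q=(2N^2+4)R,\quad \Lambda=3\Big\lceil\frac N\varepsilon\ln\frac{6N^2Q}{\delta_0}\Big\rceil,\quad T_0=Q\Lambda .$$
A truncation is itself a market, and the initial state is arbitrary. It therefore suffices to prove stability at timestep $T_0$ for an arbitrary market.

Call a state *settled* if

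- every proposer is content or discontent, and every acceptor is in stage $0$;
- the nonempty baselines are mutual and record the true utilities; and
- no acceptor with a baseline partner has a pending count of missed timesteps.

The baselines then form a matching $\mu$ with no negative utilities. It is played until someone experiments or abstains.

**Claim 2.1.** *From any state, 30 timesteps without experiments or abstentions lead to a settled state.*

*Proof.* After the first timestep, each proposer either is discontent and stays so, or proposes only to its baseline acceptor. In the latter case, call it a *suitor* of that acceptor. By the PTL rules, three consecutive rejections make a suitor discontent. Three consecutive acceptances leave it discontent, or content with the true baseline utility.

Consider one acceptor. It reaches stage $0$ within five more timesteps. If it then has a suitor other than $b$, it passes through stages $1,\dots,4$, and it rejects all but one proposer throughout stages $2$, $3$, and $4$. So by the end of timestep 11 it has reached stage $0$ with at most one suitor.

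If that suitor is $b$ and has positive true utility, it is accepted for as long as it proposes. If it is $b$ and has negative true utility, the baseline is reset in one timestep. A suitor other than $b$ becomes a guest. If it keeps proposing, it is either confirmed with positive true utility and accepted from then on, or rejected until it is discontent. Three further timesteps settle the suitor's state, and three more clear a baseline whose partner has left. The total is below 30. ∎

Say that $p$ *wants* $a$ if $U_p(a)>U_p(\mu_p)$.

**Claim 2.2.** *Suppose that $p$ experiments with $a\ne\mu_p$ in a settled state, and that there is no other experiment or abstention in the five timesteps starting then. The state is then settled again. The record of $a$ is updated with $U_a(p)$ exactly when $p$ wants $a$. The matching changes only if $a$ confirms $p$, which requires that they block it. In that case they become partners, and their former partners become unmatched.*

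*Proof.* In the first timestep, $a$ accepts $p$ as a guest, and its baseline partner, if any, becomes watchful. Proposer $p$ comes back in the second timestep exactly when it wants $a$.

Without a confirmation, the watchful proposer is accepted in the second timestep and is content again. Also, $p$ is back at its baseline by the third, so no baseline is lost.

With a confirmation, $p$ becomes content with $a$. The watchful proposer is rejected again and becomes discontent. The former partner of $p$, if any, resets its baseline after the third timestep. In both cases $a$ is back in stage $0$ after five timesteps. ∎

Let every proposer toss its experimentation and abstention coins at every timestep, whether or not its mood uses them. Consider two events concerning the first $T_0$ timesteps.

**(a)** Nobody abstains, no experiment occurs in the first 30 or last 5 timesteps, and any two experiments are at least 5 timesteps apart.

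**(b)** In each of the $3Q$ consecutive intervals of length $\Lambda/3$, every proposer experiments with every acceptor.

Event (b) fails with probability at most $3QN^2e^{-\varepsilon\Lambda/(3N)}\le\delta_0/2$. Event (a) fails with probability at most $35N\varepsilon+6N^2\varepsilon^2T_0$. Since $\varepsilon T_0\le\mathrm{poly}(N,\log(1/\delta_0))$, this is at most $\delta_0/2$ for all $\varepsilon$ below an inverse polynomial $\varepsilon_0$. We also take $\varepsilon_0$ small enough that $\Lambda\ge30$.

Assume (a) and (b). After timestep 30, Claims 2.1 and 2.2 define a current matching that changes only at confirmations. Every interval of length $\Lambda$ contains a complete five-timestep experiment for every pair.

**Claim 2.3.** *There is an interval $I\subseteq(R\Lambda,2R\Lambda]$ of length $\Lambda$ in which no acceptor is open, no confirmation occurs, and no matched acceptor belongs to a blocking pair.*

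*Proof.* The open periods cover at most $N\Lambda$ timesteps of $(R\Lambda,2R\Lambda]$ and leave at most $N+1$ gaps. Some gap therefore has length at least $(N^2+1)\Lambda$.

In that gap only matched acceptors confirm. Each confirmation improves that acceptor's partner, and unmatched acceptors stay unmatched. So the gap contains at most $N^2$ confirmations, and it has a subinterval $I$ of length $\Lambda$ with none. Every pair is tried in $I$, so no matched acceptor is in a blocking pair. ∎

**Claim 2.4.** *From $I$ onward, no matched acceptor belongs to a blocking pair, and at most $N^2$ confirmations occur.*

*Proof.* We argue by induction on the confirmations. As long as the first statement holds, only unmatched acceptors confirm. Each confirmation then improves one proposer's partner and changes no other proposer's. The set of proposers who want a given acceptor can therefore only shrink.

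Suppose that an unmatched acceptor $a$ confirms. Since its last reset of $\rho$, and no earlier than the start of $I$, an interval of length $\Lambda$ has elapsed. This interval is either $I$ itself or the beginning of its current cycle. Every proposer who now wants $a$ wanted it then, and was recorded. Hence $a$ confirms its favorite among the proposers who want it, and afterwards it is in no blocking pair. The same remains true of the other matched acceptors.

This completes the induction. Each proposer can improve at most $N$ times, which gives the bound. ∎

The interval $(2R\Lambda,T_0]$ consists of $N^2+1$ intervals of length $2R\Lambda$. By Claim 2.4, one of them contains no confirmation. Suppose that the matching in it is unstable. Then some unmatched acceptor $a$ is in a blocking pair, and the interval contains a full cycle of $a$. Before $a$ opens in that cycle, its record becomes exactly the utility of its favorite proposer among those who want it. That proposer is tried while $a$ is open and is confirmed, which is a contradiction.

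The matching is therefore stable, and it does not change again. By (a), it is played at timestep $T_0$. Events (a) and (b) hold together with probability at least $1-\delta_0$, which proves the theorem. ∎
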